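# A GLOBAL HIGH ORDER ALGORITHM FOR EQUATIONS ON PROJECTIVE VARIETIES, WITH APPLICATIONS TO SIMPLE SCHUBERT PROBLEMS AND COMPLEX POLE PLACEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** High order extrapolations are usually valued for their local convergence. We show that, with complex steps and a suitable merit function, they give a deterministic global algorithm of polynomial worst-case cost. Let $X$ be an $r$-dimensional irreducible subvariety of a complex projective space or Grassmannian, given by a Gaussian rational point and by equations that are regular there. For any $r$ forms, the algorithm approximates a point of $X$ where their normalized values are at most $\varepsilon$. Its time is polynomial in the input length, the degrees of the equations and $\log(1/\varepsilon)$. This solves simple Schubert problems in the same approximate sense. It also gives complex static pole placement for nondegenerate systems, at a cost polynomial in the input size and the logarithm of a nondegeneracy constant.

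**AMS Subject Classification:** 49M15, 65H10, 65Y20, 14N15, 93B55

**Key Words:** high order extrapolation, global convergence, Schubert problem, pole placement

## 1. Introduction

Kchouk and Dussault [15] view the methods of Newton and Chebyshev as the first members of a family of high order directions for solving $F(x)=0$. They end by proposing a global algorithm built on these directions, which they test on one example. This raises a basic question: can high order give a global guarantee of efficiency?

We give a positive answer over the complex numbers, in two settings.

- **Square systems** (Theorem 2). If the set $\{|F|\le 2|F(0)|+1\}$ of a square polynomial system lies in a ball of given radius $R$, a point with $|F|\le\varepsilon$ is found in time polynomial in the size of $F$, $\log R$ and $\log(1/\varepsilon)$.
- **Projective varieties** (Theorem 3, the main result). Any $r$ forms have a common zero on an $r$-dimensional projective variety. For subvarieties of Grassmannians given with a regular rational point, we make this theorem effective, up to a residual $\varepsilon$, in deterministic polynomial time. The variety may be singular and of exponential degree. No start system is needed, and the forms are arbitrary.

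The applications include low rank matrices, simple Schubert problems and complex pole placement for nondegenerate systems.

Section 2 recalls the extrapolations and earlier work. Section 3 presents the new directions, their convergence and their cost. Section 4 applies them to equations, and Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Extrapolations

Dussault's extrapolation of order $p$ [10], [15] is the Taylor polynomial, in $\tau$, of the path

$$\boxed{F(x(\tau))=\tau F(x_0)}$$

expanded at $\tau=1$. At $\tau=0$, orders one and two give the steps of Newton and Chebyshev. Branin [3] and Hirsch and Smale [13] follow the same path with a vector field made of Jacobian minors, which remains defined where $\nabla F$ is singular. We use that field.

Other ingredients also have precedents. Shub and Smale [20] use extrapolations of growing order for one complex polynomial. Kneser [16] gives a constructive form of Argand's minimum modulus argument in one variable. Taylor coefficients control the step size in the path tracker of [21].

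### 2.2. Known Complexity Results

For $n$ forms on $\mathbb P^n$, a zero can be approximated in polynomial *average* time [2], [17]. The smoothed bound of [5] is polynomial in the dense size and in $1/\sigma$, where $\sigma$ is the size of the perturbation. Average bounds for structured systems appear in [6]. These analyses use step lengths governed by condition numbers, and such steps can be exponentially short. Aldi, Gharibian and Rudolph [1] describe the worst-case search problem as open even on $\mathbb P^n$. Our concern is with general varieties, for which a start system is usually unavailable as well.

### 2.3. Schubert Problems and Pole Placement

A Schubert problem is *simple* if all its conditions but two have codimension one [18]. Static pole placement with $a$ inputs, $k$ outputs and $ak$ states is the classical example. Brockett and Byrnes [4] proved that it has complex solutions for nondegenerate systems, and that generic systems are nondegenerate.

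The homotopies of Huber, Sottile and Sturmfels [14] follow one path per solution for generic data. We know of no polynomial worst-case bound on the cost of such a path. Exact real pole placement for unrestricted systems is NP-hard [11].

## 3. Global High Order Directions

### 3.1. Notations

We write $|\cdot|$ for the Euclidean norm of a vector, a matrix or a list of coefficients. The pseudoinverse of $Y$ is $Y^\dagger$, and its least singular value is $\sigma_{\min}(Y)$. *Rational* means with entries in $\mathbb Q(i)$.

A polynomial has *size* $L$ if:

- its degree and number of variables are at most $L$;
- multiplication by a positive integer at most $2^L$ turns its coefficients into Gaussian integers whose moduli sum to at most $2^L$.

It is given by $L$ and a subroutine returning its exact values at rational points. Monomial lists, formulas and determinants have such subroutines running in polynomial time.

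*Polynomial time* counts bit operations and calls, as a function of the sizes of the polynomials and the bit lengths of the other data. The tolerance $\varepsilon\le1$ is a power of two, so it contributes $\log(1/\varepsilon)$. We write $2^{\pm\mathrm{poly}}$ for computable bounds whose logarithms are polynomial in these quantities.

Let $H:\mathbb C^{n+1}\to\mathbb C^n$ be polynomial, and let $\xi$ be the vector of signed maximal minors of $\nabla H$. Then

$$\nabla H\,\xi=0,\qquad |\xi|^2=\det(\nabla H\,\nabla H^*).$$

For $H(x,w)=wF(x)-F(x_0)$, the curve $H=0$ is the path of Section 2.1, with $w=1/\tau$.

The other data of this section are a scalar polynomial $W$, called the *weight*, a rational number $\eta\in(0,1]$, and a rational point $x_0$ with

$$|x_0|<1,\qquad a_0=|W(x_0)|\,|\xi(x_0)|>0.$$

The goal is to leave the unit ball while keeping $H$ almost constant and $|W||\xi|$ large.

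Let $M_W$ be a rational bound for $|W|$ on $|x|\le2$. Choose a rational $T\in[4M_W/a_0,\,8M_W/a_0]$ and put $v=T\xi$. Let $M\ge2$ be an integer bounding $|H|$ and $|v|$ on $|x|\le3$. All these numbers can be taken of polynomial bit length.

### 3.2. New Directions

Put

$$v_0(x)=x,\qquad v_{j+1}=\nabla v_j\,v,\qquad N_j=(1+|v_j|^2)^{1/2}.$$

The solution of $\dot x=v(x)$ through $x$ has $j$-th derivative $v_j(x)$ at time zero, and $H$ is constant along it.

**Definition 1.** The extrapolation of order $p$ at $x$, and its *rate*, are

$$\boxed{P(s)=x+\sum_{j=1}^p\frac{s^j}{j!}\,v_j(x),\qquad \lambda=\max_{0\le j<p}\frac{|v_{j+1}(x)|}{N_j(x)}}$$

where the step $s$ is complex.

The rate has two roles. Steps that are small compared with $1/\lambda$ are accurate. Steps comparable to $1/\lambda$ change at least one of the vectors $(1,v_j)$ by a definite proportion, even when $x$ itself barely moves.

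**Proposition 1.** *Suppose $|x|<1$, $|v(x)|\ge2$ and $4^p\ge6M$. For $|s|\le\eta/(16\lambda)$,*

$$|P(s)-x|\le\eta/4,\qquad |H(P(s))-H(x)|\le M4^{-p},\qquad |v(P(s))|\ge1.1.$$

*Proof.* Since $N_0\le\sqrt2$, we have $\lambda\ge|v_1|/\sqrt2>1$. Hence $N_{j+1}\le2\lambda N_j$ for $j<p$, and $N_1\le\sqrt2|v_1|\le2\lambda$. Thus $|v_j|\le(2\lambda)^{j-1}N_1$ for $1\le j\le p$, which gives

$$|P(s)-x|\le e^{2\lambda|s|}-1,\qquad |P'(s)-v_1|\le\sqrt2\,|v_1|\,(e^{2\lambda|s|}-1).\tag{1}$$

The first claim follows.

On the disc $|s|\le1/(4\lambda)$, (1) gives $|P|<2$ and $|P'|\le2M$. There, $H\circ P-H(x)$ and $v\circ P-P'$ are bounded by $2M$ and $3M$. They vanish at zero to orders at least $p+1$ and $p$.

By the Schwarz lemma, on $|s|\le1/(16\lambda)$ they are bounded by $M4^{-p}$ and $3M4^{-p}\le1/2$. On this smaller disc, (1) also gives $|P'|\ge\frac45|v_1|\ge1.6$. The other two claims follow. □

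### 3.3. The Merit Function

For $|x|\le2$, the solution of $\dot x=v(x)$ exists for $|s|<1/M$ and stays within distance one of $x$. Cauchy's estimates give $|v_j(x)|\le j!M^j$ for $j\ge1$. Set

$$m=\lceil\log_2(2\,p!\,M^p)\rceil,\qquad \theta=\frac{\eta^2}{2^{19}m^2(p+1)}.$$

**Definition 2.** The merit function is

$$\boxed{\Phi=|Wv|\Big(1+\sum_{j=0}^{p-1}N_j^{1/m}\Big)}$$

On $|x|\le2$, each of its $p+1$ terms lies between $|Wv|$ and $2|Wv|$. Therefore

$$(p+1)|Wv|\le\Phi\le2(p+1)|Wv|.\tag{2}$$

We need the following inequality. It is a form of complex uniform convexity (compare [8]), and we include a proof.

**Lemma 1.** *Let $\varphi$ be a vector polynomial in one variable with $\varphi(0)\ne0$. Let $0<\alpha\le1$ and $0\le\kappa\le\min\{1,\ \rho|\varphi'(0)|/|\varphi(0)|\}$. The mean of $|\varphi|^\alpha$ on $|s|=\rho$ is at least*

$$\big(1+\alpha^2\kappa^2/16\big)\,|\varphi(0)|^\alpha.$$

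*Proof.* Normalize $\rho=|\varphi(0)|=1$. By passing to the limit from smaller radii, we may assume that $\varphi$ has no zero on the circle.

Let $g$ be the zero-free holomorphic function on the disc with $g(0)>0$ and $|g|=|\varphi|$ on the circle. Put $U=\varphi/g$. Parseval's identity gives $|U(0)|^2+|U'(0)|^2\le1$. Hence $g(0)\ge1$, and differentiating $\varphi=gU$ yields

$$\kappa\le\Big|\frac{g'(0)}{g(0)}\Big|+\sqrt{g(0)^2-1}.\tag{3}$$

Parseval's identity for $g^{\alpha/2}$ shows that the required mean is at least

$$g(0)^\alpha\Big(1+\frac{\alpha^2}4\Big|\frac{g'(0)}{g(0)}\Big|^2\Big).$$

If the first term in (3) is at least $\kappa/2$, we are done. Otherwise $g(0)^\alpha\ge(1+\kappa^2/4)^{\alpha/2}\ge1+\alpha\kappa^2/10$, which also suffices. □

Let $d\ge1$ bound the degrees of $W$ and $v$, and put

$$D=p(2md+pd+1),\qquad Q=\lceil8D(p+1)/\theta\rceil.$$

**Proposition 2.** *In the setting of Proposition 1, suppose $W(x)\neq0$ and $\eta/(32\lambda)\le\rho\le\eta/(16\lambda)$. Then one of the points $y=P(\rho e^{2\pi il/Q})$, $0\le l<Q$, satisfies*

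$$\Phi(y)\ge(1+2\theta)\,\Phi(x).$$

*Proof.* For the analysis only, form the tensor products

$$\varphi_*=\big((Wv)\circ P\big)^{\otimes m},\qquad \varphi_j=\varphi_*\otimes(1,\,v_j\circ P),\quad 0\le j<p.$$

They have degree at most $D$, and

$$\Phi\circ P=|\varphi_*|^{1/m}+\sum_j|\varphi_j|^{1/m}.$$

Let $j$ attain the maximum defining $\lambda$. The derivative of $(1,v_j\circ P)$ at zero is $(0,v_{j+1}(x))$. By the product rule,

$$\lambda\le\frac{|\varphi_j'(0)|}{|\varphi_j(0)|}+\frac{|\varphi_*'(0)|}{|\varphi_*(0)|}.$$

So Lemma 1, with $\alpha=1/m$, applies to $\varphi_j$ or $\varphi_*$ with $\kappa=\eta/64$. It applies to every other term with $\kappa=0$. Each term is at least $\Phi(x)/(2p+2)$ at $s=0$. Hence the mean of $\Phi\circ P$ on $|s|=\rho$ is at least $(1+4\theta)\Phi(x)$.

It remains to pass from the circle to the $Q$ points. Let $\Phi_c$ be the maximum on the circle and $\Phi_Q$ the maximum on these points. Since $Q\ge2\pi D$, Bernstein's inequality shows that $|(Wv)\circ P|$ reaches half its maximum at one of the points. By (2), $\Phi_c\le4\Phi_Q$.

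On the circle, each term of $\Phi\circ P$ is the $2m$-th root of a trigonometric polynomial of degree at most $D$. It therefore has at most $2D$ arcs of monotonicity. So the total variation of $\Phi\circ P$ is at most $8D(p+1)\Phi_Q$.

The mean on the circle and the average on the $Q$ points differ by at most this variation divided by $Q$. Consequently $(1+\theta)\Phi_Q\ge(1+4\theta)\Phi(x)$, which proves the claim. □

### 3.4. Convergence

Take for $p$ the least positive integer with $4^p\ge4M^2/(\theta\varepsilon)$. It exists because $1/\theta$ grows polynomially in $p$.

Fix a rounding distance $\delta\le\eta/4$ so small that, within $|x|\le2$, a displacement of $\delta$ changes $H$ by at most $M4^{-p}$, $v$ by at most $0.1$, and $\Phi$ by at most $\theta\Phi(x_0)/4$.

**Algorithm.** Start at $x=x_0$. While $|x|<1$:

1. Compute $P$ and a rational $\rho$ as in Proposition 2.
2. Approximate the $Q$ points $P(\rho e^{2\pi il/Q})$ within $\delta$, on a fixed dyadic grid.
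3. Evaluate $\Phi$ at these approximations within $\theta\Phi(x_0)/4$, and move to the best one.

**Theorem 1.** *Let $\ell=\log_2(M/(\varepsilon\eta))$. The algorithm has order $p=O(\ell)$ and stops after $O(\ell^6/\eta^2)$ iterations. Its output satisfies*

$$|x|\ge1,\qquad |W(x)|\,|\xi(x)|\ge a_0/2.$$

*Moreover, $x$ is joined to $x_0$ by a continuous path whose points $y$ satisfy*

$$|y|\le1+\eta,\qquad |H(y)-H(x_0)|\le\varepsilon,\qquad |\xi(y)|\ge\frac{a_0}{8M_W}.$$

*Proof.* Suppose that an iterate satisfies $\Phi(x)\ge\Phi(x_0)$. By (2), $|W(x)||\xi(x)|\ge a_0/2$, so $W(x)\ne0$ and $|v(x)|\ge2$. If $|x|<1$, both propositions apply. Rounding and evaluation lose at most $3\theta\Phi(x_0)/4$, so the next iterate has merit at least $(1+\theta)\Phi(x)$. By induction this holds at every iteration.

After $S$ iterations, (2) gives

$$(1+\theta)^S\le\frac{2M_WM}{Ta_0}\le M.$$

Hence $S\le2\theta^{-1}\ln M$.

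Join consecutive iterates by the image under $P$ of a radius, followed by the rounding segment. On this path $|y|\le1+\eta$ and $|v(y)|\ge1$, so $|\xi(y)|\ge1/T\ge a_0/(8M_W)$. The total change in $H$ is at most $2SM4^{-p}\le\varepsilon$.

Finally, $m=O(p(\ell+\log p))$. The choice of $p$ then gives $p=O(\ell)$, $m=O(\ell^2)$ and $S=O(\ell^6/\eta^2)$. □

### 3.5. Per Iteration Cost

**Proposition 3.** *Each iteration, and hence the whole algorithm, takes time polynomial in the input size and $1/\eta$.*

*Proof.* Passing from $v_j$ to $v_{j+1}$ adds at most $d$ to the degree. It multiplies the common denominator and the sum of the moduli of the coefficients by at most $2^{\mathrm{poly}}$. So $v_0,\dots,v_p$ have polynomial size.

To evaluate $v$, obtain $\nabla H$ by interpolation along lines and take minors. If $P_j$ is the extrapolation of order $j$, then $v_{j+1}(x)/j!$ is the coefficient of $s^j$ in $v(P_j(s))$. One more interpolation gives this coefficient. Thus all the $v_j(x)$ are computed exactly in polynomial time.

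Since $N_j\ge1$, the function $\Phi$ has Lipschitz constant $2^{\mathrm{poly}}$ on $|x|\le2$, as do $H$ and $v$. Also $\Phi(x_0)\ge2^{-\mathrm{poly}}$. We may therefore take $\delta=2^{-\mathrm{poly}}$, and all iterates have polynomial bit length. The number $Q$ is polynomial, and the roots in steps 2 and 3 are needed only to polynomially many bits. □

## 4. Solving Equations

### 4.1. Square Systems

**Theorem 2.** *Let $F:\mathbb C^n\to\mathbb C^n$ be any polynomial map, and let $R>0$ and $\eta\in(0,1)$ be rational. In time polynomial in the input size and $1/\eta$, one can compute $x$ with $|x|\le(1+\eta)R$ such that either $|F(x)|\le\varepsilon$, or*

$$|x|\ge(1-\eta)R\quad\text{and}\quad|F(x)|\le(1+\eta)|F(0)|+\varepsilon.$$

*In particular, given $R_0$ such that $\{|F|\le2|F(0)|+1\}\subset\{|x|\le R_0\}$, a point with $|F(x)|\le\varepsilon$ is found in polynomial time.*

*Proof.* Rescale so that $R=1$. Among $n+1$ equally spaced numbers $\mu\in[0,\varepsilon/4]$, one makes the Jacobian of $\tilde F(x)=F(x)+\mu x$ invertible at zero. We have $|\tilde F-F|\le\varepsilon/2$ on $|x|\le2$.

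Choose an integer $\Omega\ge2(|F(0)|+\varepsilon)/(\varepsilon\eta)$, and put

$$H(x,u)=\Omega u\tilde F(x)-F(0).$$

At $(0,1/\Omega)$, $H$ vanishes and $\xi$ has a nonzero value $\xi_0$. Let $M_\xi$ bound $|\xi|$ on the ball of radius two. Choose $q$, polynomial in the input size and $1/\eta$, with $(1+\eta)^q\ge2M_\xi/|\xi_0|$.

Apply Theorem 1 with $W=(\Omega u)^q$ and tolerance $\varepsilon/4$. Its output satisfies

$$|\Omega u|\ge\frac1{1+\eta},\qquad|\tilde F(x)|\le\frac{|F(0)|+\varepsilon/4}{|\Omega u|}.$$

If $|u|\ge\eta$, then $|F(x)|\le\varepsilon$. Otherwise $|x|\ge1-\eta$, and the second alternative holds. For the last assertion, take $\eta=1/2$ and $R=3R_0$. □

### 4.2. Projective Varieties

Let $\mathrm{Gr}(k,N)$ be the Grassmannian of $k$-planes in $\mathbb C^N$, of dimension $n=k(N-k)\ge1$. The case $k=1$ is projective space. A plane $V$ is represented by a *frame*, an $N\times k$ matrix $Y$ whose columns span it. The distance between planes is the distance between their orthogonal projectors.

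A *form* of degree $e\ge1$ is a polynomial $f(Y)$ with $f(Yg)=\det(g)^ef(Y)$ for all $k\times k$ matrices $g$. Its normalized value is

$$\|f\|(V)=\frac{|f(Y)|}{\operatorname{vol}(Y)^e},\qquad\operatorname{vol}(Y)=\det(Y^*Y)^{1/2}.$$

Sizes refer to the $Nk$ entries of $Y$. The exponentially long Plücker vector is never formed.

**Definition 3.** A *pointed variety* is given by forms $G=(G_1,\dots,G_c)$ and a rational frame $Y_0$ such that $G(Y_0)=0$ and $\nabla G(Y_0)$ has rank $c$. It is the irreducible component $X$ of $\{G=0\}\subset\mathrm{Gr}(k,N)$ through the span of $Y_0$. Its dimension is $r=n-c$. We allow $c=0$.

The set $\{G=0\}$ will usually have other components, so a small value of $G$ does not imply closeness to $X$. The following standard lemma keeps track of the component.

**Lemma 2.** *Suppose that $|G|\le\beta$ and $\sigma_{\min}(\nabla G)\ge\sigma>0$ along a continuous path, and that $\nabla G$ is $\Lambda$-Lipschitz on the unit ball around each of its points. If $\beta\le\min\{\sigma/2,\sigma^2/(4\Lambda)\}$, there is a continuous path of regular zeros of $G$ within $2\beta/\sigma$ of it. The two paths agree wherever $G$ vanishes on the first.*

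*Proof.* For $y$ on the path, consider the map $z\mapsto z-G(y+\nabla G(y)^\dagger z)$ on the ball $|z|\le2\beta$ of $\mathbb C^c$. Its derivative has operator norm at most $2\Lambda\beta/\sigma^2\le1/2$, and it moves the origin by at most $\beta$. Its unique fixed point depends continuously on $y$ and gives a zero of $G$. The derivative bound shows that this zero is regular. □

**Theorem 3.** *Let $X$ be a pointed variety of dimension $r$, and let $F_1,\dots,F_r$ be arbitrary forms. A deterministic polynomial time algorithm computes a plane within $\varepsilon$ of some $V\in X$ such that*

$$\boxed{\|F_i\|(V)\le\varepsilon,\qquad i=1,\dots,r}$$

*Proof.* The idea is to increase $\operatorname{vol}(Y)$ while the values of all the forms stay almost fixed. Scale $Y_0$ so that $\operatorname{vol}(Y_0)\ge2$.

**Step 1: a regular start.** Choose a rational left inverse $L_0$ of $Y_0$, and a rational $(N-k)\times N$ matrix $L_1$ whose kernel is the span of $Y_0$. Put $E_0(Y)=\det(L_0Y)$.

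Replacing one row of $L_0$ by one row of $L_1$ gives $n$ forms of degree one that vanish at $Y_0$. Their differentials are the entries of $L_1\,dY$. These are a basis of the linear functionals vanishing on all matrices $Y_0g$, and the $dG_i$ are such functionals. Select $r$ of these forms, $E_1,\dots,E_r$, whose differentials complete the $dG_i$ to a basis.

With $e_i$ the degree of $F_i$, set

$$\tilde F_i=F_i+\mu E_0^{e_i-1}E_i,\qquad H=(G,\tilde F),\qquad\Delta=\det(\nabla H\,\nabla H^*)^{1/2}.$$

Some maximal minor of $\nabla H(Y_0)$ is a polynomial of degree exactly $r$ in $\mu$. By trying $r+1$ values of size $2^{-\mathrm{poly}}$, we obtain $\Delta(Y_0)>0$ and $\|\tilde F_i-F_i\|\le\varepsilon/2$ everywhere.

Choose an integer $\Omega\ge4(|H(Y_0)|+1)/\varepsilon$. We seek a frame of volume at least $\Omega$.

**Step 2: one round.** Let $1\le\operatorname{vol}(Y)<\Omega$. By Gram–Schmidt, compute a rational $N\times(N-k)$ matrix $Y_\perp$ whose columns are orthogonal to each other and to those of $Y$, with lengths in $[16|Y|,32|Y|]$. For $u\in\mathbb C$ and $Z\in\mathbb C^{(N-k)\times k}$, put

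$$\iota(u,Z)=w\,(Y+Y_\perp Z),\qquad w=2\Omega u.$$

Orthogonality gives

$$\operatorname{vol}(\iota(u,Z))\ge|w|^k\operatorname{vol}(Y)\,\big(1+256|Z|^2\big)^{1/2}.\tag{4}$$

Apply Theorem 1 to $H\circ\iota:\mathbb C^{n+1}\to\mathbb C^n$, starting at $(1/(2\Omega),0)$, with $\eta=1$ and $W=w^{kq}$. The integer $q$ and the tolerance are fixed below. Let $(u,Z)$ be the output and $Y'=\iota(u,Z)$. There are two cases.

- If $|u|\ge1/2$, then $\operatorname{vol}(Y')\ge\Omega$ by (4), and we stop.
- Otherwise $|Z|\ge1/2$. We round $Y'$ to a fixed precision $2^{-b}$. We stop if its volume is at least $\Omega$, and otherwise begin a new round.

**Step 3: bounds independent of $q$.** Write $\operatorname{cond}(Y)=|Y|/\sigma_{\min}(Y)$. Adding $Y_\perp Z$ cannot decrease $\sigma_{\min}$, and $|Z|\le2$. Hence $\operatorname{cond}(Y')\le65\operatorname{cond}(Y)$. Put

$$J=\lceil\log_4\Omega\rceil,\qquad\kappa=100^J\operatorname{cond}(Y_0).$$

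Consider a round starting at a frame with $\operatorname{cond}(Y)\le\kappa$. Then $\sigma_{\min}(Y)\ge1/\kappa$ and $|Y|\le\kappa\Omega$. Thus $\iota$ and $\nabla\iota$ are bounded by $2^{\mathrm{poly}}$ on the ball of radius two.

Let $\xi$ be the minor field of $H\circ\iota$, and $\xi_0$ its starting value. There is $\Gamma=2^{\mathrm{poly}}$, independent of $q$, $b$ and the tolerance, such that

$$\Delta(Y_0)\ge\Gamma^{-1},\qquad\Delta\le\Gamma,\qquad|\xi|\le\Gamma\,\Delta\circ\iota,\qquad\Delta(Y)\le\Gamma|\xi_0|.\tag{5}$$

Here the second bound holds within distance one of the image of that ball, and the third holds on the ball. The first three follow from size bounds and the chain rule.

For the fourth, note that $H(Yg)=H(Y)$ when $\det g=1$. So $\nabla H(Y)$ annihilates $Yg$ whenever $\operatorname{tr}g=0$. Define

$$\pi(\dot Y)=\Big(\frac{\operatorname{tr}(Y^\dagger\dot Y)}{2\Omega k},\ Y_\perp^\dagger\dot Y\Big).$$

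With $\nabla\iota$ taken at the starting point, $\dot Y-\nabla\iota\,\pi(\dot Y)$ is of the form $Yg$ with $\operatorname{tr}g=0$. Therefore $\nabla H(Y)=\nabla(H\circ\iota)\,\pi$. Since $\pi$ has norm at most $2^{\mathrm{poly}}$, the fourth bound follows.

**Step 4: the number of rounds.** Fix $q=\lceil\log_2(4\Gamma^2)\rceil$ and put

$$\Psi=\Delta\cdot\operatorname{vol}^q.$$

In a round with $|Z|\ge1/2$, inequalities (4), (5) and Theorem 1 give

$$\Psi(Y')\ge\frac{|\xi|\,|w|^{kq}}\Gamma\,8^q\operatorname{vol}(Y)^q\ge\frac{8^q}{2\Gamma^2}\Psi(Y)\ge2\cdot4^q\,\Psi(Y).\tag{6}$$

We claim that the frame $Y_j$ obtained after $j$ rounds of the second kind satisfies

$$\Psi(Y_j)\ge4^{jq}\Psi(Y_0),\qquad\operatorname{vol}(Y_j)\ge4^j,\qquad\operatorname{cond}(Y_j)\le100^j\operatorname{cond}(Y_0).\tag{7}$$

This holds for $j=0$. Suppose it holds for $j$ and another round begins, so that $j<J$. Then $\Delta(Y_j)\ge\Gamma^{-1}\Omega^{-q}$. With $M_W=(4\Omega)^{kq}$, Theorem 1 and (5) show that along the image of its path,

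$$\Delta\ge\Delta_*:=\frac1{8\,\Gamma^3\,\Omega^q\,(4\Omega)^{kq}}=2^{-\mathrm{poly}}.\tag{8}$$

If the round is of the second kind, (6) and the bounds $\Psi(Y_0)\ge2^q/\Gamma$, $\Delta\le\Gamma$ give $\operatorname{vol}(Y')\ge1$. Hence $\sigma_{\min}(Y')\ge1/\kappa$. Together with (8), this shows that for a polynomial $b$, rounding $Y'$:

- loses at most a factor two in $\Psi$;
- increases $\operatorname{cond}$ by a factor at most $100/65$;
- keeps $\Delta\ge\Delta_*/2$ on the rounding segment.

This proves the first and third parts of (7) for $j+1$. The second follows from

$$\operatorname{vol}(Y_{j+1})^q\ge4^{(j+1)q}\,2^q/\Gamma^2\ge4^{(j+1)q}.$$

So there are at most $J$ rounds. The final frame has volume at least $\Omega$ and least singular value at least $1/\kappa$.

**Step 5: the component.** The paths and rounding segments form one path from $Y_0$, inside a ball of radius $2^{\mathrm{poly}}$, on which $\Delta\ge\Delta_*/2$. If $c>0$, then on this path

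$$\sigma_{\min}(\nabla G)\ge\sigma_{\min}(\nabla H)\ge2^{-\mathrm{poly}}.$$

These bounds depend neither on the tolerance nor on $b$.

We may therefore choose a sufficiently small $\beta=2^{-\mathrm{poly}}$, use the tolerance $\beta/(2J)$ in each round, and increase $b$ so that rounding changes $H$ by at most $\beta/(2J)$. Then $|H-H(Y_0)|\le\beta$ on the whole path.

Lemma 2 gives a path of regular zeros of $G$ from $Y_0$ to a matrix $\hat Y$ close to the final frame. (If $c=0$, take the final frame itself.) For small $\beta$, their spans are within $\varepsilon$, and

$$\operatorname{vol}(\hat Y)\ge\Omega/2,\qquad|H(\hat Y)|\le|H(Y_0)|+1.$$

A connected set of regular zeros lies in a single irreducible component. The full rank matrices in the component through $Y_0$ are exactly the frames of points of $X$. Hence the span $V$ of $\hat Y$ belongs to $X$, and

$$\|F_i\|(V)\le\frac\varepsilon2+\frac{2(|H(Y_0)|+1)}\Omega\le\varepsilon.$$

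Each round has input of polynomial size, so Proposition 3 bounds the running time. □

**Remark 1.** Theorem 3 bounds residuals. It does not bound the distance to an exact common zero of the $F_i$, which depends on the conditioning of the problem.

### 4.3. Illustration

**Corollary 1.** *Each of the following can be computed in deterministic polynomial time.*

*(a) A point within $\varepsilon$ of both $X$ and $X'$, for pointed varieties $X,X'\subset\mathbb P^{N-1}$ with $\dim X+\dim X'\ge N-1$.*

*(b) An approximation within $\varepsilon$ of a complex $a\times b$ matrix of norm one and rank at most $t$, at which $t(a+b-t)-1$ given linear forms have modulus at most $\varepsilon$. Here $1\le t\le\min(a,b)$.*

*Proof.* (a) The product of the two cones defines a pointed variety in $\mathbb P^{2N-1}$ of dimension at least $N$. Apply Theorem 3 to the $N$ forms $y_i-y_i'$, padded with zero forms. If $(y,y')$ is a unit vector and $|y-y'|$ is small, then $y$ and $y'$ have norm close to $1/\sqrt2$ and define nearby projective points.

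(b) Take for $G$ the $(a-t)(b-t)$ minors of order $t+1$ containing the leading $t\times t$ block. They are regular at $\operatorname{diag}(I_t,0)$. The component through this point is the variety of matrices of rank at most $t$, whose projective dimension is $t(a+b-t)-1$. □

Two flags in general position become opposite coordinate flags after a change of basis. Let $\alpha$ and $\beta$ be increasing $k$-tuples in $\{1,\dots,N\}$ with $\alpha_j\le\beta_j$. Let $X_\alpha^\beta$ be the set of planes satisfying, for all $j$,

$$\dim\big(V\cap\langle e_1,\dots,e_{\beta_j}\rangle\big)\ge j,\qquad\dim\big(V\cap\langle e_{\alpha_j},\dots,e_N\rangle\big)\ge k+1-j.$$

It is irreducible, of dimension $r=\sum_j(\beta_j-\alpha_j)$ [19].

**Corollary 2.** *Given any $r$ rational subspaces $L_i$ of codimension $k$, one can compute in deterministic polynomial time a plane within $\varepsilon$ of some $V\in X_\alpha^\beta$ that contains, for each $i$, a unit vector within $\varepsilon$ of $L_i$.*

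*Proof.* Let $p_I$ denote the minor of $Y$ on the rows $I$. Where $p_\beta\ne0$, the first Schubert condition is the vanishing of the $p_I$ obtained by replacing some $\beta_j$ with a larger index outside $\beta$. Divided by $p_\beta$, these are coordinates of the standard chart. Their zero set is an orbit of the upper triangular group.

Symmetrically, where $p_\alpha\ne0$, the second condition is given by such minors and defines an orbit of the lower triangular group. The two orbits meet transversally, since upper and lower triangular matrices span all matrices. So the two lists together form a system $G$ that is regular at every common point.

The matrix with columns $e_{\alpha_j}+te_{\beta_j}$ represents such a point whenever $p_\alpha p_\beta\neq0$. This product is a nonzero polynomial in $t$ of degree at most $2k$, so some $t\in\{1,\dots,2k+1\}$ works. Thus $X_\alpha^\beta$ is a pointed variety.

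Let $B_i$ be a basis matrix of $L_i$, and put $F_i(Y)=\det[Y\ B_i]$. Then $\|F_i\|(V)/\operatorname{vol}(B_i)$ is the product of the $k$ singular values of the projection $V\to L_i^\perp$. Apply Theorem 3 with a tolerance below $\varepsilon$ and below every $\varepsilon^k\operatorname{vol}(B_i)$. □

### 4.4. Pole Placement

Consider a linear system $(A,B,C)$ with $n$ states, $a$ inputs and $k$ outputs. A gain $K\in\mathbb C^{a\times k}$ has the closed loop polynomial

$$\chi_K(s)=\det(sI-A-BKC).$$

Let $\mathcal K$ be an $n$-dimensional linear space of admissible gains. It may impose, for example, symmetry or a pattern of zeros. Define

$$\nu=\inf_{K\in\mathcal K}\frac{|\chi_K|}{\det(I+K^*K)^{1/2}}.$$

When $n=ak$, the condition $\nu>0$ is the nondegeneracy of [4].

**Theorem 4.** *Let $A,B,C,\mathcal K$ and a monic polynomial $\psi$ of degree $n$ be rational.*

*(a) If $\nu>0$, a deterministic algorithm finds a complex gain $K\in\mathcal K$ with $|\chi_K-\psi|\le\varepsilon$, in time polynomial in the input size and $\log(2+1/\nu)$.*

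*(b) Suppose $n=ak$ and $C=[I_k\ 0]$, with no assumption on $A$ and $B$. A Las Vegas algorithm finds, in expected polynomial time, matrices $\tilde A,\tilde B$ entrywise within $\varepsilon$ of $A,B$, and a complex gain $K$ with*

$$|\det(sI-\tilde A-\tilde BKC)-\psi|\le\varepsilon.$$

*Proof.* (a) Split a frame $Y\in\mathbb C^{(k+a)\times k}$ into its first $k$ rows $Y_1$ and its last $a$ rows $Y_2$. Put

$$\chi_Y(s)=\det\begin{pmatrix}sI-A&-BY_2\\-C&Y_1\end{pmatrix}.$$

Its coefficients are forms of degree one, and the coefficient of $s^n$ is $\det Y_1$. If $Y_1$ is invertible, then $\chi_Y=\det(Y_1)\chi_K$ with $K=Y_2Y_1^{-1}$.

The closure $X$ of the graphs of the gains in $\mathcal K$ is a pointed variety of dimension $n$. Its point is the graph of zero, and its equations are independent linear equations of $\mathcal K$ applied to $Y_2\operatorname{adj}(Y_1)$. By continuity, $|\chi_Y|\ge\nu\operatorname{vol}(Y)$ on $X$.

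Apply Theorem 3, with tolerance $\varepsilon'\le\nu/(2\sqrt n)$, to the $n$ lower coefficients of $\chi_Y-\det(Y_1)\psi$. A frame of the resulting $V\in X$ satisfies

$$|\det Y_1|\ge\frac{\nu\operatorname{vol}(Y)}{2|\psi|}.$$

So $V$ is the graph of a gain $K\in\mathcal K$ with

$$|K|\le\frac{2|\psi|}\nu,\qquad|\chi_K-\psi|\le\frac{2\sqrt n\,|\psi|\,\varepsilon'}\nu.$$

Read off the gain from the computed plane and project it orthogonally onto $\mathcal K$. By the bound on $|K|$, the result is accurate enough once $\log(1/\varepsilon')$ exceeds a polynomial in the input size and $\log(2+1/\nu)$. As $\nu$ is unknown, double $\log(1/\varepsilon')$ until the result passes an exact test.

(b) Following the approach of Demmel [9], we bound $\nu$ by the distance to the set $\Sigma$ of degenerate pairs $(A,B)$, and then estimate the volume near $\Sigma$.

*Distance to $\Sigma$.* Choose an orthonormal frame $Y$ with $|\chi_Y|=\nu$. Here $\chi_Y=\det(sE-[A\ B]S)$, where

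$$E=\begin{pmatrix}Y_1&0\\0&I\end{pmatrix},\qquad S=\begin{pmatrix}Y_1&0\\0&I\\Y_2&0\end{pmatrix}.$$

The columns of $S$ are orthonormal. Triangularize the pencil by unitary transformations on both sides, and let $\gamma_js-\delta_j$ be its diagonal entries. Landau's inequality for the Mahler measure gives $\prod_j\max(|\gamma_j|,|\delta_j|)\le\nu$.

Setting one diagonal entry to zero therefore produces a pencil $sE'-Z'$ with identically zero determinant, whose two matrices have moved by at most $t=\nu^{1/n}$.

Suppose that $t$ is below a small absolute constant. Block elimination gives matrices $U_1,U_2=I+O(t)$, in operator norm, with

$$U_1E'U_2=\operatorname{diag}(Y_1',I),\qquad Y_1'=Y_1+O(t).$$

Let $S'$ be $S$ with $Y_1'$ in place of $Y_1$, and set

$$[A'\ B']=[A\ B]+\big(U_1Z'U_2-[A\ B]S'\big)S'^\dagger.$$

Then $[A'\ B']S'=U_1Z'U_2$, so $(A',B')\in\Sigma$. The change has operator norm $O(t(1+|A|+|B|))$. Consequently, a distance at least $2^{-\mathrm{poly}}$ from $\Sigma$ implies $\nu\ge2^{-\mathrm{poly}}$.

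*Volume near $\Sigma$.* A pair is degenerate exactly when the $n+1$ coefficients of $\chi_Y$ have a common zero on the Grassmannian. This is the vanishing of its Chow form [12], whose degree in each linear form is the degree of the Grassmannian, at most $n!$. Thus $\Sigma$ is defined by a polynomial of degree at most $D_\Sigma=n(n+1)!$ in $h=n(n+a)$ variables.

This polynomial is nonzero. Indeed, generic systems with $n=ak$ are nondegenerate [4], and a change of state basis brings a generic $C$ to $[I_k\ 0]$.

We use Lelong's bounds [7]. The $(2h-2)$-volume of $\Sigma$ in a ball of radius $R$ is at most $D_\Sigma\omega R^{2h-2}$, where $\omega$ is the volume of the unit ball of $\mathbb C^{h-1}$. It is at least $\omega R^{2h-2}$ if the centre lies on $\Sigma$.

Let $\tau\le R$. A maximal $2\tau$-separated subset of $\Sigma$ in a ball of radius $R+\tau$ then has at most $D_\Sigma(3R/\tau)^{2h-2}$ points. Balls of radius $3\tau$ around them cover all points of the concentric ball of radius $R$ that are within $\tau$ of $\Sigma$. These points therefore occupy a fraction at most

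$$D_\Sigma\,3^{4h}\,(\tau/R)^2$$

of that ball.

Now perturb the real and imaginary parts of all entries of $A$ and $B$ independently and uniformly in $[-\varepsilon/2,\varepsilon/2]$. This cube fills a fraction $2^{-\mathrm{poly}}$ of its circumscribed ball. With probability at least $1/2$, the perturbed pair is thus at distance at least $2^{-\mathrm{poly}}$ from $\Sigma$. This remains true after truncation to polynomially many bits.

Run the method of (a) once with the corresponding tolerance, test the result exactly, and repeat on failure. The expected number of trials is at most two. □

## 5. Research Perspectives

### 5.1. General Schubert Problems

Theorem 3 imposes hypersurface conditions on a variety with a known regular point. It does not solve general Schubert problems with three or more conditions of higher codimension. One would have to reach a prescribed component of a hyperplane section, and our algorithm has no control over which component it approaches.

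### 5.2. Real Solutions and Practical Cost

The search on a complex circle is essential to Theorem 1, since a real curve can be a small closed loop that never leaves the ball. Our results therefore give no guarantee of real solutions or real gains. The exponents are also far too large for practical use. It would be useful to reduce them, and to choose the order adaptively, as proposed in [15].

In conclusion, the high derivatives of the solution path serve two purposes. They make each step exponentially accurate, and they supply a merit function that records progress even when the step is exponentially short. Together, these two properties give a global high order algorithm with a polynomial worst-case bound.
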